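\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\RE}[2]{\operatorname{RE}(#1\|#2)}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Posterior Draws: Minimax Regret for Mixtures of Experts\\
with Log-Loss and Sampled Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Soft-Bayes algorithm competes with every mixture of $N$ experts under the
log-loss, and it uses the data only through the posterior over the experts.
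We ask what can be achieved when each of the $T$ rounds reveals nothing but $k$
draws from this posterior. For all $T\ge N$ and all $k$, we show that the
minimax regret against an adaptive adversary is
$\min\{\sqrt{NT},\,N+\sqrt{N(T+N^2)/k}\}$ up to logarithmic factors.
One draw per round is therefore enough for the rate of Soft-Bayes, and about
$N+T/N$ draws are enough for the logarithmic regret of the universal portfolio.
Between these ends there is a threshold: no algorithm improves on the order
$\sqrt{NT}$ until the total number of draws exceeds $N^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

After a mixture of experts has made a prediction, Bayes' rule divides the credit
for the outcome among the experts. The Soft-Bayes algorithm of \citet{OLL17}
learns by moving its weights a small step towards this posterior. Sometimes the
posterior can be sampled although it cannot be evaluated. Monte Carlo versions
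of EM are built on such samples \citep{CD85,WT90}. An advertiser who splits a
budget between channels may learn only where a few of the customers came from.
A population that hedges between phenotypes passes on only those of its
survivors \citep{XL16}. How many draws does a learner need in order to do as
well as if it had seen the posterior itself?

\paragraph{Setup}
There are $N\ge2$ experts, $T\ge N$ rounds and $k\ge1$ draws per round. In round
$t$ the learner chooses positive weights $w_t$ in the probability simplex $\cW$.
At the same time an adversary chooses a nonzero $p_t\in[0,1]^N$, where $p_t^i$
is the probability that expert $i$ gives to the next symbol. The prediction of
the mixture and the posterior are
\[
M_t=\sum_{i=1}^N w_t^ip_t^i\qquad\text{and}\qquad
\pi_t^i=\frac{w_t^ip_t^i}{M_t}\,.
\]
The learner loses $-\ln M_t$ and observes only $k$ independent draws from
$\pi_t$. Both players may randomise, and both may use the weights and draws of
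earlier rounds. The regret relative to $a\in\cW$ and the minimax regret are
\begin{equation}\label{eq:regret}
\cR_T(a)=\sum_{t=1}^T\ln\frac{\ip{a}{p_t}}{M_t}
=\sum_{t=1}^T\ln\sum_{i=1}^N\frac{a^i}{w_t^i}\pi_t^i\,,
\qquad
\cV=\inf_{\text{learner}}\ \sup_{\text{adversary},\,a}\E\,\cR_T(a)\,.
\end{equation}
As is usual for adversarial bandits, the competitor is fixed outside the
expectation. If the sequence $p_1,\dots,p_T$ is chosen in advance, this is the
expected regret relative to the best mixture in hindsight.

The posterior determines $p_t$ up to a factor that does not affect the regret.
Observing it exactly is therefore the problem of online portfolio selection.
There the universal portfolio has regret $O(N\ln T)$, which is essentially
optimal \citep{Cov91,CO96,OC98}. Much work has gone into obtaining logarithmic
regret at a lower computational cost \citep{LWZ18,ZAK22,JOG22,JSS26}. Soft-Bayes
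has regret at most $2\sqrt{NT\ln N}+\ln N$ in linear time, and mirror descent
with the log-barrier has a similar guarantee \citep{TCL23}. All these results
need exact feedback.

Other kinds of partial feedback have been studied. \citet{Ito18} observe the
exact returns of a few chosen assets. Bandit convex optimisation observes the
value of the loss \citep{BJLR26}. Multinomial logit bandits observe a random
choice, as we do, but maximise a revenue over assortments \citep{AAGZ19}. We
know of no earlier study of \eqref{eq:regret} as a function of $k$.

\paragraph{Contributions}
Averaging $k$ draws divides the variance of a gradient estimate by $k$, which
suggests that $\cV$ should be about $N+\sqrt{NT/k}$. This guess misses a term.
Our main result (Section~\ref{sec:minimax}) is that, up to a factor
$O(\ln^2T)$,
\begin{equation}\label{eq:rate}
\cV\ \approx\ r(N,T,k):=\min\left\{\sqrt{NT},\ \ N+\sqrt{\frac{N(T+N^2)}{k}}\right\}.
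\end{equation}
The first entry of the minimum is attained by a version of Soft-Bayes that uses
a single draw (Section~\ref{sec:one}). The term $N^2$ is forced by an adversary
that hides one expert so well that its identity is independent of everything the
learner sees (Section~\ref{sec:lower}). The matching upper bound
(Section~\ref{sec:upper}) needs no bound on the losses or gradients, and becomes
$O(N\ln T)$ for large $k$. It is proved by minimax duality and does not give an
efficient algorithm.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th basis vector and $\ind{\cdot}$
for an indicator. Relative entropy and mutual information are
$\operatorname{RE}$ and $\MI$, both in nats. Following \citet{OLL17}, we let
$\bar\eta=\eta/(1-\eta)$ and use the softened logarithm
\[
\ln_\eta x=\tfrac1\eta\ln(1-\eta+\eta x)\,,\qquad \eta\in(0,1]\,.
\]
It is nonincreasing in $\eta$, and $\ln_1=\ln$. We also let $f(u)=u-\ln(1+u)$
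for $u>-1$. This function is convex with minimum $f(0)=0$. It satisfies
$f(u)\le u^2/(1+u)$ everywhere, $f(u)\le u^2$ for $u\ge-\frac12$, and
$f(u)\le u^2/2$ for $u\ge0$.

\section{The sampled Soft-Bayes algorithm}\label{sec:one}

The Soft-Bayes update can be written $w_{t+1}=(1-\eta)w_t+\eta\pi_t$. We replace
the posterior by a single draw $I_t$ and add a floor to the weights. Starting
from the uniform vector $v_1$, let
\begin{equation}\label{eq:alg}
v_{t+1}=(1-\eta)v_t+\eta e_{I_t}\,,\qquad
w_t^i=\frac{v_t^i+\bar\eta/2}{1+N\bar\eta/2}\,.
\end{equation}
If the common decay factor is stored separately, an update takes $O(1)$
arithmetic operations.

\paragraph{Counting interpretation}
Put $n_t=v_t/\bar\eta$ and $Z=1/\bar\eta+N/2$. Then \eqref{eq:alg} reads
\[
n_{t+1}=(1-\eta)(n_t+e_{I_t})\,,\qquad w_t^i=(n_t^i+\tfrac12)/Z\,.
\]
This is the estimator of \citet{KT81} applied to discounted counts of the draws.
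The recursion for $v_t$ is a classical reinforcement rule \citep{Cro73}, which
\citet{XL16} used to model learning from survivors. Related Prod updates for
bandits are analysed by \citet{ZM24}.

\begin{theorem}\label{thm:one}
For any $\eta\in(0,1)$, any adversary and any $a\in\cW$, the algorithm
\eqref{eq:alg} satisfies
\[
\E\,\cR_T(a)\le\frac{\ln N}{\bar\eta}+\frac{\bar\eta NT}{2}+\frac N2\ln N\,.
\]
\end{theorem}

With $\bar\eta=\sqrt{2\ln N/(NT)}$ the bound is $\sqrt{2NT\ln N}+\frac N2\ln N$.

\begin{proof}
Let $\Phi(x)$ be the digamma function at $x+\frac12$. For $x>0$,
\[
\Phi(x+1)-\Phi(x)=\frac1{x+\frac12}\,,\qquad
0<\Phi'(x)=\sum_{j\ge0}\frac1{(x+j+\frac12)^2}
\le\sum_{j\ge0}\frac1{(x+j)(x+j+1)}=\frac1x\,.
\]
Hence $0\le\Phi(y)-\Phi(x)\le\ln(y/x)$ for $0<x\le y$. Since
$-\ln(1-\eta)\le\bar\eta$,
\[
\Phi(n_{t+1}^i)\ge\Phi\big(n_t^i+\ind{I_t=i}\big)-\bar\eta
=\Phi(n_t^i)+\frac{\ind{I_t=i}}{Zw_t^i}-\bar\eta\,.
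\]
Summing over $t$ and using $n_{T+1}^i\le Nn_1^i$ gives
$\sum_t\ind{I_t=i}/w_t^i\le Z(\ln N+\bar\eta T)$. The $t$th summand has
conditional expectation $p_t^i/M_t$. By $\ln x\le x-1$ we obtain
\[
\E\,\cR_T(a)\le\sum_ia^i\,\E\sum_t\Big(\frac{p_t^i}{M_t}-1\Big)
\le Z\ln N+(Z\bar\eta-1)T\,,
\]
which is the claim.
\end{proof}

\section{Failure of additional draws}\label{sec:lower}

Two terms of \eqref{eq:rate} have familiar sources. Regret of order $N$ is
unavoidable even with exact feedback. Finding one slightly better expert costs
$\sqrt{NT/k}$, as in the bandit lower bound of \citet{ACFS02}.

\begin{theorem}\label{thm:easy}
$\cV\ge\max\{N/4,\ \frac1{12}\sqrt{NT/k}\}$, even if the adversary must fix
$p_1,\dots,p_T$ in advance.
\end{theorem}

The remaining term comes from competing with a mixture.

\begin{theorem}\label{thm:hidden}
Let $N\ge3$ and $n=\lfloor N/3\rfloor$. Then
$\cV\ge\frac1{200}\min\{\sqrt{nT},\ \sqrt{n^3/k}\}$.
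\end{theorem}

In particular the regret is $\Omega(\sqrt{NT})$ whenever $kT\le N^2$. Both
theorems are proved in Appendix~\ref{app:lower}, and we describe the second
construction here.

There are $n$ slightly biased coins, and $2n$ experts bet on their faces. Large
bets are normally ruinous under the log-loss, because their variance outweighs
their edge. Among $n$ further experts we hide an \emph{insurer}, whose
fluctuations exactly cancel those of a large bet on the correct faces. The
competitor holds both the bet and the insurance, and so earns the edge without
risk.

The other $n-1$ experts are decoys. Each acts as the insurer would be expected
to act, given the history, if that decoy were the insurer. This makes the
identity of the insurer independent of the observations, so on average it
receives at most a fraction $1/n$ of the draws. The learner needs about $n$
draws of the insurer to read the $n$ correct faces from it, and hence about
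$n^2$ draws in all.

\section{Regret with many draws}\label{sec:upper}

We now show that, up to logarithms, there are no further obstacles.

\begin{theorem}\label{thm:upper}
Let $L=\ln(T+N)$. Then
\[
\cV\le 6NL+15L\sqrt{\frac{NT}{k}}+50L^2\sqrt{\frac{N^3}{k}}\,.
\]
\end{theorem}

The proof passes to a Bayesian problem and charges the regret to the information
gained, in the manner of \citet{RVR16}, \citet{BDKP15} and \citet{LS19}. Within
a round we reveal the draws one at a time and average over how many have been
revealed, a device akin to the pinning lemma of \citet{Mon08}.

The main difficulty is that the ratios $a^i/w_t^i$ in \eqref{eq:regret} can be
very large. Two lemmas deal with this (proofs in Appendix~\ref{app:tech}). The
first replaces one posterior by another, at the price of softening the
logarithm.

\begin{lemma}\label{lem:perturb}
Let $\eta\in(0,\frac14]$, $L\ge\ln4$, $b\in(0,e^L]^N$ and $\pi,\bar\pi\in\cW$.
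Then
\[
\ln\ip{b}{\pi}\le\ln_\eta\ip{b}{\bar\pi}
+\sum_{i=1}^N\ind{b^i\bar\pi^i\le5L}\,b^i(\pi^i-\bar\pi^i)
+41\eta L\|b\|_1\RE{\pi}{\bar\pi}\,.
\]
\end{lemma}

Each term of the middle sum involves only one coordinate of $b$. This will let
us pay for the sum with information about a single weight of the competitor. The
second lemma is a chain rule with random weights.

\begin{lemma}\label{lem:chain}
Let $U,I_1,\dots,I_m$ be random variables on a finite probability space, where
$U$ takes at most $K$ values, and let $\cF_s=\sigma(I_1,\dots,I_s)$. Let $d_s$
be the relative entropy of the law of $I_s$ given $(U,\cF_{s-1})$ with respect
to its law given $\cF_{s-1}$. If $B\ge1$ and each $X_s\in[0,B]$ is determined by
$(U,\cF_{s-1})$, then
\[
\E\sum_{s=1}^mX_sd_s\le\E\big[\max_sX_s\big]\ln(KB)+1\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Reduction to a Bayesian problem.}
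Let $D=T+N=e^L$, and let $G\subset\cW$ consist of the vectors whose entries are
positive multiples of $1/D$. Then $|G|\le D^{N-1}$. For each $a\in\cW$ the
integers $\lfloor Ta^i\rfloor+1$ sum to at most $D$, so some $g\in G$ satisfies
\begin{equation}\label{eq:round}
a^i\le(1+N/T)\,g^i\le2g^i\qquad\text{for all }i\,.
\end{equation}
Restricting the competitor to $G$ therefore costs at most $N$.

Let $\Sigma$ be the finite set of deterministic learners that play in $G$. A
competitor in $G$ and a deterministic adversary together define a vector of
expected regrets in $\mathbb R^\Sigma$. Suppose that every finite convex
combination of these vectors has an entry at most $R$. Then their convex hull
can be separated from $(R,\infty)^\Sigma$. The normal of the separating
hyperplane is nonnegative. After scaling, it is a distribution on $\Sigma$ whose
expected regret is at most $R$ against every such pair, and thus also against
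randomised adversaries.

So fix a finitely supported prior on pairs, and let $\alpha\in G$ be the random
competitor. Number the draws of the whole game $I_1,\dots,I_{kT}$ and let
$\cF_s=\sigma(I_1,\dots,I_s)$. Whenever $s$ and $t$ appear together,
$t=\lceil s/k\rceil$ is the round of draw $s$. The learner computes
$m_t=\E[\alpha\mid\cF_{(t-1)k}]$ and plays the rounding $w_t\in G$ of $m_t$
given by \eqref{eq:round}.

\emph{Decomposition.}
For the analysis only, draw an index $J$ whose law given everything else is
$\alpha$, and put $V=(J,\alpha^J)$. For $U\in\{\alpha,V\}$ define
\[
\bar\pi_s=\E[\pi_t\mid\cF_{s-1}]\,,\qquad
\pi_{s|U}=\E[\pi_t\mid U,\cF_{s-1}]\,,\qquad
d_{s|U}=\RE{\pi_{s|U}}{\bar\pi_s}\,.
\]
The first two are the conditional laws of $I_s$ that appear in
Lemma~\ref{lem:chain}. Let $b_t^i=\alpha^i/w_t^i\le D$ and
$x_s=\ip{b_t}{\bar\pi_s}$. By Jensen's inequality,
$\E\ln\ip{b_t}{\pi_t}\le\E\ln\ip{b_t}{\pi_{s|\alpha}}$ for each of the $k$ draws
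$s$ of round $t$. Averaging over these draws and applying
Lemma~\ref{lem:perturb} gives
$\E\,\cR_T(\alpha)\le(\mathrm A)+(\mathrm B)+(\mathrm C)$, where
\begin{align*}
(\mathrm A)&=\frac1k\sum_s\E\ln_\eta x_s\,,\\
(\mathrm B)&=\frac1k\sum_s\E\sum_i\ind{b_t^i\bar\pi_s^i\le5L}\,
  b_t^i\big(\pi^i_{s|\alpha}-\bar\pi_s^i\big)\,,\\
(\mathrm C)&=\frac{41\eta L}k\sum_s\E\big[\|b_t\|_1\,d_{s|\alpha}\big]\,.
\end{align*}

\emph{Two martingale estimates.}
Each $m_t^i$ is a martingale in $[1/D,1]$. Stopping it when it first falls below
$1/y$ shows that $\E\big[\alpha^i\ind{\max_t1/m_t^i>y}\big]\le\min\{1,1/y\}$.
Integrate over $y\in[0,D]$ and use $1/w_t^i\le2/m_t^i$ to get
\[
\E\sum_i\alpha^i\max_t\frac1{w_t^i}\le2N(1+L)\le4NL\,.
\]
The left side bounds both $\E\max_t\|b_t\|_1$ and $\E\max_t1/w_t^J$, and both
maxima are at most $D$. Also, $\alpha$ takes at most $D^{N-1}$ values and $V$ at
most $D^2$. Lemma~\ref{lem:chain} now gives
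\begin{equation}\label{eq:budgets}
\sum_s\E\big[\|b_t\|_1\,d_{s|\alpha}\big]\le5N^2L^2\,,\qquad
\sum_s\E\frac{d_{s|V}}{w_t^J}\le13NL^2\,.
\end{equation}

Next let $\rho_s^i=\E[\alpha^i\mid\cF_{s-1}]/m_t^i$, which has mean one. Since
$\rho\le2+2f(\rho-1)$ for all $\rho>0$,
\[
\E x_s\le2\,\E\sum_i\bar\pi_s^i\rho_s^i
\le4+4\sum_i\E f(\rho_s^i-1)
=4-4\sum_i\E\ln\rho_s^i
\le4+4\sum_i\E\ln\frac{m_t^i}{m_{t+1}^i}\,.
\]
The last step is Jensen's inequality, because
$\E[m_{t+1}\mid\cF_{s-1}]=\E[\alpha\mid\cF_{s-1}]$. The sum over rounds
telescopes, so
\begin{equation}\label{eq:mass}
\frac1k\sum_s\E x_s\le4T+4NL\,.
\end{equation}

\emph{Term} (A).
Let $\nu_s$ be the law of $\alpha$ given $\cF_s$. Condition on $\cF_{s-1}$,
which determines $w_t$ and $\bar\pi_s$. The Donsker--Varadhan inequality with
reference law $\nu_{(t-1)k}$ gives
\[
\E[\ln(1-\eta+\eta x_s)\mid\cF_{s-1}]
\le\RE{\nu_{s-1}}{\nu_{(t-1)k}}
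+\ln\Big(1-\eta+\eta\sum_i\frac{m_t^i}{w_t^i}\bar\pi_s^i\Big)\,.
\]
The logarithm is at most $\eta N/T$ by \eqref{eq:round}. The expected relative
entropy is the conditional information about $\alpha$ in the draws of round $t$
that precede $s$. It is at most the conditional information in all $k$ draws of
that round. By the chain rule, these sum over the rounds to at most
$\ln|G|\le NL$. Hence $(\mathrm A)\le NL/\eta+N$.

\emph{Term} (B).
By the tower rule we may replace $\pi_{s|\alpha}$ by $\pi_t$. By the definition
of $J$, the $s$th summand then equals
\[
\E\left[\ind{\alpha^J\bar\pi_s^J/w_t^J\le5L}\ \frac{\pi_t^J-\bar\pi_s^J}{w_t^J}\right].
\]
Everything here except $\pi_t$ is determined by $(V,\cF_{s-1})$, so we may
replace $\pi_t$ by $\pi_{s|V}$. Relative entropy dominates
$\sum_i(\sqrt{\pi^i}-\sqrt{\bar\pi^i})^2$, and therefore
$\pi^J_{s|V}-\bar\pi_s^J\le2(\bar\pi_s^Jd_{s|V})^{1/2}+d_{s|V}$. Moreover
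$\E[\bar\pi_s^J/w_t^J]=\E x_s$. Cauchy--Schwarz, \eqref{eq:budgets} and
\eqref{eq:mass} give
\[
(\mathrm B)\le2\sqrt{(4T+4NL)\frac{13NL^2}k}+\frac{13NL^2}k
\le15L\sqrt{\frac{NT}k}+20L^2\sqrt{\frac{N^3}k}\,,
\]
where we used $N\ge2$ and $L\ge1$.

\emph{Term} (C) \emph{and tuning.}
By \eqref{eq:budgets}, $(\mathrm C)\le205\eta N^2L^3/k$. The choice
$1/\eta=4+15L\sqrt{N/k}$ gives
\[
(\mathrm A)+(\mathrm C)\le4NL+N+29L^2\sqrt{N^3/k}\,.
\]
Adding (B) and the cost $N$ of rounding the competitor proves the theorem.
\end{proof}

\section{Minimax bounds}\label{sec:minimax}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all $T\ge N\ge2$ and
$k\ge1$,
\[
c\,r(N,T,k)\ \le\ \cV\ \le\ C\,r(N,T,k)\ln^2T\,.
\]
\end{theorem}

\begin{proof}
For the upper bound take the better of Theorems~\ref{thm:one}
and~\ref{thm:upper}, and use $N\le\sqrt{NT}$ and $L\le2\ln T$. For the lower
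bound, observe that
\[
r(N,T,k)\le N+\sqrt{NT/k}+\min\{\sqrt{NT},\sqrt{N^3/k}\}\,.
\]
The first two terms are $O(\cV)$ by Theorem~\ref{thm:easy}. If $N\ge3$, so is
the third, by Theorem~\ref{thm:hidden} and $\lfloor N/3\rfloor\ge N/5$. If $N=2$
the third term is at most $\sqrt2N$.
\end{proof}

Up to logarithms, the theorem describes four regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Horizon & Draws per round & Minimax regret\\
\hline
$T\le N^2$ & $1\le k\le N^2/T$ & $\sqrt{NT}$\\
$T\le N^2$ & $N^2/T\le k\le N$ & $\sqrt{N^3/k}$\\
$T\ge N^2$ & $1\le k\le T/N$ & $\sqrt{NT/k}$\\
any & $k\ge\max\{N,T/N\}$ & $N$\\
\hline
\end{tabular}
\end{center}
For example, at $T=N^{3/2}$ the regret is about $N^{5/4}$ with one draw, and it
is still about $N^{5/4}$ with $\sqrt N$ draws. The variance heuristic of the
introduction would predict $N$ in the second case.

The bounds also answer our opening question. By Theorem~\ref{thm:upper}, the
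$O(N\ln T)$ regret of the universal portfolio is attainable once
$k\ge T/N+N\ln^2T$. Conversely, suppose that $T/(N\ln^2T)\to\infty$, so that
this regret is of smaller order than $\sqrt{NT}$. Then by Theorem~\ref{thm:main}
it requires $k=\Omega\big((T/N+N)/\ln^2T\big)$.

\section{Conclusion}\label{sec:conc}

We have determined, up to logarithmic factors, how the regret against a mixture
depends on the number of posterior draws. The rates of Soft-Bayes and of the
universal portfolio are the two ends of one curve, which is flat until the
learner has received about $N^2$ draws. We close with the questions that our
proofs leave open.

\paragraph{Efficient algorithms}
The learner of Theorem~\ref{thm:upper} comes from a separation argument. We do
not know a polynomial-time algorithm with the same guarantee. The threshold
$N^2$ is also the number of entries in the Hessian of the loss, which makes a
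second-order method with an estimated Hessian a natural candidate.

\paragraph{Oblivious adversaries}
When $T\ge N^2$ or $k\ge N$, Theorem~\ref{thm:easy} already matches the upper
bound. In these regimes Theorem~\ref{thm:main} therefore also holds for
sequences fixed in advance. The adversary of Theorem~\ref{thm:hidden} reacts to
past draws, and we do not know whether the term $\sqrt{N^3/k}$ survives without
this ability.

\paragraph{Sharper guarantees}
We have not determined the exact logarithmic factors. High-probability bounds
would also be of interest, as would bounds for a competitor chosen after an
adaptive game has ended.

\appendix

\section{Technical results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Let $S=\{i:b^i\bar\pi^i\le5L\}$ and $\Delta=\|b\|_1\RE{\pi}{\bar\pi}$. Put
\[
x=\ip b{\bar\pi}\,,\qquad
y=\sum_{i\in S}b^i\pi^i+\sum_{i\notin S}b^i\bar\pi^i\,,\qquad
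z=\ip b\pi\,.
\]
We must show that $\ln z\le\ln_\eta x+(y-x)+41\eta L\Delta$. Let
$\delta^i=\sqrt{\pi^i}-\sqrt{\bar\pi^i}$, so that
$\sum_i(\delta^i)^2\le\RE\pi{\bar\pi}$. The triangle inequality for the
Euclidean norm weighted by $b$ gives
\begin{equation}\label{eq:triangle}
|\sqrt y-\sqrt x|\le\sqrt\Delta\,,\qquad|\sqrt z-\sqrt y|\le\sqrt\Delta\,.
\end{equation}

\emph{From $z$ to $y$.} We claim that
\begin{equation}\label{eq:zy}
\ln z\le\ln_{2\eta}y+\eta\Delta\,.
\end{equation}
If $S=[N]$ then $y=z$ and this is clear. Otherwise $y>5L>6$, and there are two
cases. If $\eta\le1/(4L)$, then
\[
\ln_{2\eta}y\ge\ln_{1/(2L)}(1+2L)=2L\ln2\ge L\ge\ln z\,.
\]
If $\eta>1/(4L)$, then $1/y<\eta$. By \eqref{eq:triangle} we have
$z\le2y+2\Delta$, and $8y\le(1+y)^2$ because $y\ge6$. Hence
\[
\ln z\le\ln(2y)+\Delta/y\le\ln_{1/2}y+\eta\Delta\le\ln_{2\eta}y+\eta\Delta\,.
\]

\emph{From $y$ to $x$.} Let $y'$ be the point nearest to $y$ in the closed
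interval with endpoints $1$ and $x$. Then $y'$ lies between $1$ and $y$, and
$2\eta(x-y')\ge-\frac12$. By convexity of $f$,
\[
f(\eta(x-1))\le\tfrac12f(2\eta(y'-1))+\tfrac12f(2\eta(x-y'))
\le\tfrac12f(2\eta(y-1))+2\eta^2(x-y')^2\,.
\]
Since $\ln_\eta x=x-1-f(\eta(x-1))/\eta$, this says that
\begin{equation}\label{eq:yx}
\ln_{2\eta}y\le\ln_\eta x+(y-x)+2\eta(x-y')^2\,.
\end{equation}
If $y'<x$ then $y\le y'$, and by Cauchy--Schwarz and the definition of $S$,
\[
x-y'\le\sum_{i\in S}b^i(\bar\pi^i-\pi^i)
\le2\sum_{i\in S}b^i\sqrt{\bar\pi^i}\,|\delta^i|\le2\sqrt{5L\Delta}\,.
\]
If $y'>x$ then $y'\le\min\{1,y\}$, and \eqref{eq:triangle} gives
$y'-x\le2(\sqrt{y'}-\sqrt x)\le2\sqrt\Delta$. In all cases
$(x-y')^2\le20L\Delta$. Combining this with \eqref{eq:zy} and \eqref{eq:yx}
proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Since $d_s\ge0$, we may replace $X_s$ by its running maximum and assume that
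$0=X_0\le X_1\le\dots\le X_m$. Let $\mu_s(u)=\Prob(U=u\mid\cF_s)$ and
$\Lambda=\max_{0\le s\le m}\ln(1/\mu_s(U))$. By Bayes' rule, $d_s$ is the
expectation of $\ln(\mu_s(U)/\mu_{s-1}(U))$ given $(U,\cF_{s-1})$. Summation by
parts gives
\[
\E\sum_sX_sd_s=\E\sum_s(X_s-X_{s-1})\ln\frac{\mu_m(U)}{\mu_{s-1}(U)}
\le\E[X_m\Lambda]\,.
\]
Fix $u$ and stop at the first $s$ with $\mu_s(u)<e^{-y}$. The probability that
we stop and $U=u$ is at most $e^{-y}$. Thus $\Prob(\Lambda>y)\le Ke^{-y}$, and
so $\E(\Lambda-\ln(KB))_+\le1/B$. The result follows from
$X_m\Lambda\le X_m\ln(KB)+B(\Lambda-\ln(KB))_+$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\pi'$ be obtained from $\pi\in\cW$ by multiplying coordinate $j$ by
$\rho>0$ and normalising. Then $\RE\pi{\pi'}\le\pi^jf(\rho-1)$.
\end{lemma}

\begin{proof}
We have $\RE\pi{\pi'}=\ln(1+(\rho-1)\pi^j)-\pi^j\ln\rho$. Now use
$\ln(1+u)\le u$.
\end{proof}

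\section{Failure of additional draws}\label{app:lower}

Fix a learner. In each construction we choose the adversary and the competitor
at random before the game starts. A lower bound on the average regret then holds
for some fixed choice. Rescaling $p_t$ changes neither the regret nor the draws,
so we allow entries larger than one.

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
For the first bound let $p_t=e_{i_t}$ for $t\le N$, with $i_1,\dots,i_N$
independent and uniform, and let $p_t=(1,\dots,1)$ afterwards. By Jensen's
inequality, $\E\ln M_t\le-\ln N$ for $t\le N$. Let $a$ be uniform on
$Q=\{i_1,\dots,i_N\}$. Since $\E|Q|=N(1-(1-1/N)^N)\le3N/4$, the average regret
is at least $N\,\E\ln(N/|Q|)\ge N\ln(4/3)\ge N/4$.

For the second bound let $\varepsilon=\frac12\sqrt{N/(kT)}\le\frac12$. Let
$\Prob_0$ be the law of the weights and draws when $p_t=(1,\dots,1)$ in every
round, and $\Prob_j$ their law when $p_t=(1,\dots,1)+\varepsilon e_j$. By the
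chain rule and Lemma~\ref{lem:tilt},
\[
\frac1N\sum_j\RE{\Prob_0}{\Prob_j}
\le\frac{k\varepsilon^2}{2N}\,\E_0\sum_{t,j}w_t^j=\frac18\,.
\]
By Pinsker's inequality the total variation distance between $\Prob_0$ and
$\Prob_j$ is at most $\frac14$ on average over $j$. Hence
$\frac1{NT}\sum_{j,t}\E_jw_t^j\le\frac1N+\frac14\le\frac34$. Under $\Prob_j$ the
regret relative to $e_j$ in round $t$ is
\[
\ln\frac{1+\varepsilon}{1+\varepsilon w_t^j}\ge\frac23\,\varepsilon(1-w_t^j)\,.
\]
The average regret is therefore at least
$\varepsilon T/6=\frac1{12}\sqrt{NT/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
\emph{The adversary.} Let
\[
\varepsilon=\frac15\sqrt{\frac nT}\,,\qquad
\gamma=\frac15\min\Big\{1,\frac n{\sqrt{kT}}\Big\}\,.
\]
We use $2n$ bettors indexed by $(c,x)\in[n]\times\{\pm1\}$, and $n$ candidate
insurers indexed by $j\in[n]$. Any remaining expert has $p_t^i=1$ throughout.
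Before the game, draw $J\in[n]$ and $\theta\in\{\pm1\}^n$ uniformly and
independently.

Each round has a coin $c_t$ and a face $\xi_t$. Let $Y_t$ be the $k$ draws of
round $t$ and let $\cH_t=(c_u,\xi_u,w_u,Y_u)_{u\le t}$. For every $j$ define
$\hat\theta^j_{t,c}=\E[\theta_c\mid J=j,\cH_{t-1}]$. Round $t$ is generated with
fresh randomness as follows.
\begin{enumerate}
\item Draw $c_t$ uniformly from $[n]$. Draw $\xi_t\in\{\pm1\}$ with mean
$\varepsilon(\theta_{c_t}-\hat\theta^J_{t,c_t})$.
\item For each $j$, let $\lambda_t^j$ be the law of $\theta_{c_t}$ given $J=j$
and $(\cH_{t-1},c_t,\xi_t)$. Set $\zeta_t^J=\theta_{c_t}$. For $j\ne J$, draw
$\zeta_t^j$ from $\lambda_t^j$, independently.
\item With $g_t^j=\gamma\varepsilon\big(1-(\hat\theta^j_{t,c_t})^2\big)$, set
\[
p_t^{(c,x)}=2n\ind{c_t=c,\ \xi_t=x}\,,\qquad
p_t^j=1+g_t^j-\gamma\xi_t\zeta_t^j\,.
\]
\end{enumerate}
The learner uses only earlier weights and draws. So, given $\cH_{t-1}$, its
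choice $w_t$ is independent of $(J,\theta,c_t,\xi_t,\zeta_t)$.

\emph{The insurer is invisible.}
We show by induction that $J$ is independent of $(\cH_t,p_t)$. Suppose that $J$
is independent of $\cH_{t-1}$. This also ensures that conditioning on $J=j$ is
well defined for every $j$. Given $(J,\cH_{t-1})$, the pair $(c_t,\xi_t)$ is
uniform because of the centring in step~1. Given also $(c_t,\xi_t)$, the sign
$\zeta_t^J$ has law $\lambda_t^J$ by definition. Hence $\zeta_t$ has law
$\bigotimes_j\lambda_t^j$, whatever the value of $J$. The vector $p_t$ is a
function of $(\cH_{t-1},c_t,\xi_t,\zeta_t)$. The law of $w_t$ depends only on
$\cH_{t-1}$, and that of $Y_t$ only on $(w_t,p_t)$. This completes the
induction. In particular $J$ is independent of $\pi_t$, so
\begin{equation}\label{eq:rare}
\E\,\pi_t^J\le1/n\,.
\end{equation}

\emph{The learner gains nothing.}
Every bettor has $\E[p_t^{(c,x)}\mid\cH_{t-1}]=1$. For candidate $j$,
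independence allows us to condition on $J=j$, which gives
\[
\E[\xi_t\zeta_t^j\mid\cH_{t-1},c_t]
=\E[\xi_t\theta_{c_t}\mid J=j,\cH_{t-1},c_t]
=\varepsilon\big(1-(\hat\theta^j_{t,c_t})^2\big)\,.
\]
Thus $\E[p_t^j\mid\cH_{t-1}]=1$ as well. It follows that $\E M_t=1$ and
$\E\ln M_t\le0$.

\emph{The competitor gains without risk.}
Let $a^J=\frac12$ and $a^{(c,x)}=(1+\gamma x\theta_c)/(4n)$, with all other
weights zero. Then
\[
\ip a{p_t}=\tfrac12(1+\gamma\xi_t\theta_{c_t})
+\tfrac12(1+g_t^J-\gamma\xi_t\theta_{c_t})=1+\tfrac12g_t^J\,.
\]
Since $g_t^J\in[0,1]$, we conclude that
\begin{equation}\label{eq:gain}
\E\,\cR_T(a)\ge\frac14\sum_t\E g_t^J
=\frac{\gamma\varepsilon}4\sum_t\Big(1-\E(\hat\theta^J_{t,c_t})^2\Big)\,.
\end{equation}

\emph{The faces stay uncertain.}
We bound $\MI(\theta;\cH_T\mid J)$ by the chain rule, revealing $c_t$, $\xi_t$,
$w_t$ and $Y_t$ in this order. The variables $c_t$ and $w_t$ contribute nothing.
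A sign with mean $u$ has relative entropy between $u^2/2$ and $u^2$ with respect
to the uniform law. So $\xi_t$ contributes at most
$\varepsilon^2\,\E(\theta_{c_t}-\hat\theta^J_{t,c_t})^2\le\varepsilon^2$.

For $Y_t$, the signs $(\zeta_t^j)_{j\ne J}$ are conditionally independent of
$\theta$, so conditioning on them too can only increase the information. The
posterior then has two possible values: the actual $\pi_t$, and the value
$\pi_t'$ obtained by flipping $\theta_{c_t}$. Before normalisation they differ
only in coordinate $J$, by a factor
$\rho=(1+g_t^J\pm\gamma)/(1+g_t^J\mp\gamma)$. This factor satisfies
\[
f(\rho-1)\le\frac{(\rho-1)^2}{\rho}
=\frac{4\gamma^2}{(1+g_t^J)^2-\gamma^2}\le5\gamma^2\,.
\]
By convexity of relative entropy, $Y_t$ contributes at most
$k\,\E\RE{\pi_t}{\pi_t'}$. By Lemma~\ref{lem:tilt} and \eqref{eq:rare}, this is
at most $5k\gamma^2/n$. Altogether,
\[
\MI(\theta;\cH_T\mid J)\le T\varepsilon^2+\frac{5kT\gamma^2}n
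\le\frac n{25}+\frac n5\le\frac n4\,.
\]
The coordinates of $\theta$ are independent given $J$, so for every $t$,
\[
\frac12\sum_c\E(\hat\theta^J_{t,c})^2
\le\sum_c\MI(\theta_c;\cH_{t-1}\mid J)
\le\MI(\theta;\cH_T\mid J)\le\frac n4\,.
\]
As $c_t$ is uniform and independent of $(J,\cH_{t-1})$, this gives
$\E(\hat\theta^J_{t,c_t})^2\le\frac12$. Substituting into \eqref{eq:gain},
\[
\E\,\cR_T(a)\ge\frac{\gamma\varepsilon T}8
=\frac1{200}\min\Big\{\sqrt{nT},\ \sqrt{n^3/k}\Big\}\,.\qedhere
\]
\end{proof}

\end{document}
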